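\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\conv}{\mathrm{conv}\,}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\vl}{\bm{l}}
\newcommand{\vL}{\bm{L}}
\newcommand{\vX}{\bm{X}}
\newcommand{\vM}{\bm{M}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vd}{\bm{d}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vv}{\bm{v}}
\newcommand{\va}{\bm{\alpha}}
\newcommand{\vg}{\bm{\gamma}}
\newcommand{\vr}{\bm{\rho}}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Minimax makespan regret for online load balancing on every compact load set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimax makespan regret on every compact load set}
\institute{}
\maketitle

\begin{abstract}
In online load balancing, a player splits a task among $K$ servers in each of
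$T$ rounds, before an adversary reveals the loads of the servers. The player's
makespan is compared with that of the best fixed split. Liu, Hatano and Takimoto
achieved regret $O(\sqrt{T\ln K})$ in polynomial time and asked for a lower
bound. We determine the order in $T$ of the minimax regret, at a known horizon,
for every fixed compact set $B\subseteq[0,1]^K$ of possible load vectors. After
trivial sets are excluded and servers with proportional loads are merged, the
order is determined by the largest number $z$ of loads that can vanish together.
It is $\Theta(\ln T)$ if $z\le1$, it is $\Theta(T^{1/5})$ if $2\le z<K$, and it
is $\Theta(T^{1/3})$ if $z=K$, with constants depending on $B$. In particular,
adversarial loads bounded away from zero allow logarithmic regret. We also show
that regret $R_0\ge1$ on $[0,1]^K$ and regret $R_1\ge1$ on $[\eps,1]^K$, for fixed
$K\ge2$ and $\eps\in(0,1)$, force $R_0^2R_1=\Omega(T)$, and we give algorithms
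that attain this trade-off.
\end{abstract}

\section{Introduction}

Online load balancing is the following game on $K$ parallel servers. In round
$t=1,\dots,T$, (i) the player divides one unit of data according to a
distribution $\va_t$, and (ii) the environment reveals a load vector
$\vl_t\in[0,1]^K$, where $l_{t,i}$ is the time that server $i$ needs per unit of
data. The player's cost is the makespan $\max_i\sum_t\alpha_{t,i}l_{t,i}$. The
regret is this cost minus the makespan of the best fixed distribution.

Even-Dar et al.~\cite{ekmm} introduced the problem and proved the regret bound
$O((\ln K)\sqrt T)$. Rakhlin et al.~\cite{rst} improved it non-constructively to
$O(\sqrt{T\ln K})$. Liu et al.~\cite{lht} achieved the latter bound in polynomial
time per round, by reducing the problem through Blackwell
approachability~\cite{blackwell,shimkin} to two independent online linear
optimization problems. They left the lower bound open. Kwon~\cite{kwon} recovered
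their rate and gave explicit bounds for $L_p$-norms. All these bounds grow like
$\sqrt T$.

Faster rates are known in other settings. The closest work is that of Even-Dar,
Mannor and Mansour~\cite{emm}, who obtained logarithmic regret for loads drawn
independently from a fixed distribution. The idea of cancelling the accumulated
imbalance before the deadline comes from their work. Mannor and
Perchet~\cite{mp} studied when approachability in general admits fast rates.

In the model of~\cite{lht}, a zero load means a server that processes data in no
time. We ask how much of the difficulty comes from such degenerate vectors. To
this end we replace the environment's action set $B=[0,1]^K$ in the game
of~\cite{lht} by an arbitrary compact subset, and we keep the environment
adversarial. Our contributions, all for the makespan and a known horizon, are the
following.
\begin{itemize}
\item We prove matching lower and upper bounds in $T$ for every fixed compact $B$
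(Theorem~\ref{thm:main}). The minimax regret is zero or has order $\ln T$,
$T^{1/5}$ or $T^{1/3}$. For example, it has order $\ln T$ on $[\eps,1]^K$ for
$K\ge2$ and $0<\eps<1$. On the set of the $K$ standard basis vectors it has order
$\ln T$ for $K=2$ and order $T^{1/5}$ for each $K\ge3$. The order $T^{1/3}$ occurs
only if all loads can vanish at once.
\item We determine the trade-off between the regret on $[0,1]^K$ and the regret
on $[\eps,1]^K$, up to a logarithmic factor at one end
(Theorem~\ref{thm:trade}). For fixed $K$ and $\eps$, one algorithm keeps the
$O(\sqrt T)$ rate of~\cite{lht} on all sequences and has regret $O(\ln T)$ on
$[\eps,1]^K$. Any algorithm with the second property has worst-case regret
$\Omega(\sqrt{T/\ln T})$.
\end{itemize}
We do not claim an optimal dependence on $K$ or $\eps$.

Section~\ref{sec:pre} contains the definitions and some standard tools.
Section~\ref{sec:main} states the two theorems and proves their lower bounds.
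Section~\ref{sec:alg} gives one algorithm that attains all the upper bounds, with
different choices of a parameter.

\section{Preliminaries}\label{sec:pre}

We write $[K]=\{1,\dots,K\}$, $\Delta(K)$ for the probability simplex, $\odot$
for the coordinatewise product, $\one$ for the all-ones vector, and
$s_+=\max\{s,0\}$. Inequalities between vectors are coordinatewise. We assume
$T\ge2$.

\subsection{Online load balancing on a load set}

Let $\vX_t=\sum_{s\le t}\va_s\odot\vl_s$ and $\vL_t=\sum_{s\le t}\vl_s$. For
$\vL\ge\bm0$ the optimal makespan is
\begin{equation}\label{eq:C}
C^*(\vL)=\min_{\va\in\Delta(K)}\norm{\va\odot\vL}_\infty
=\frac1{\sum_i1/L_i}=\min_{\vg\in\Delta(K)}\sum_i\gamma_i^2L_i ,
\end{equation}
with value $0$ if some $L_i=0$. The last equality follows from the
Cauchy--Schwarz inequality. It shows that $C^*$ is monotone, concave, positively
homogeneous and superadditive, and that $C^*(\vL+s\one)\le C^*(\vL)+s$ for
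$s\ge0$. We set
\[
\Reg(t)=\norm{\vX_t}_\infty-C^*(\vL_t).
\]

A \emph{load set} is a nonempty compact set $B\subseteq[0,1]^K$. Its minimax
regret is
\[
V_T(B)=\inf_{\text{player}}\ \sup_{\vl_1,\dots,\vl_T\in B}\E\,\Reg(T).
\]
The player knows $B$ and $T$, may randomize, and chooses $\va_t\in\Delta(K)$
after seeing $\vl_1,\dots,\vl_{t-1}$.

\begin{proposition}\label{prop:conv}
Suppose that a player has expected regret at most $R$ on every sequence in $B$.
Then some deterministic player has regret at most $R$ on every sequence in
$\conv B$. On each sequence in $B$, its regret is at most the expected regret of
the original player.
\end{proposition}
\begin{proof}
For each $\vl\in\conv B$ fix a finitely supported distribution on $B$ with mean
$\vl$, taking a point mass if $\vl\in B$. Draw $\hat\vl_t$ from the distribution
of $\vl_t$, independently for each $t$, and let $\hat\va_t$ be the original
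player's allocations on these draws. Then $\va_t=\E\hat\va_t$ depends only on
$\vl_1,\dots,\vl_{t-1}$. By independence, $\vX_T$ and $\vL_T$ are the means of
their simulated counterparts. The regret is convex in $(\vX_T,\vL_T)$, so Jensen's
inequality proves both claims. \qed
\end{proof}

\subsection{Reduced load sets}

If $K=1$, or if some coordinate vanishes on all of $B$, then $V_T(B)=0$. Suppose
next that $l_j=cl_i$ on $B$ for some $i\ne j$ and $c>0$. Merge these servers into
one with load $cl_i/(1+c)$. This preserves $C^*$. If the merged server receives
the data of both servers, its total time is
$(cX_i+X_j)/(1+c)\le\max\{X_i,X_j\}$, with equality when the data are always split
in the ratio $c:1$. Hence merging preserves $V_T$, and it suffices to study the
following sets.

\begin{definition}
A load set $B$ is \emph{reduced} if $K\ge2$ and any two distinct coordinates are
linearly independent as functions on $B$. We put
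$z(B)=\max_{\vl\in B}|\{i: l_i=0\}|$.
\end{definition}

\subsection{Two inequalities}

\begin{proposition}[Hardy's inequality~\cite{hlp}]\label{prop:hardy}
For $q_1,\dots,q_T\ge0$,
\[
\sum_{n=1}^T\Bigl(\frac1n\sum_{s=1}^nq_s\Bigr)^2\le4\sum_{s=1}^Tq_s^2 .
\]
\end{proposition}

The second inequality is a standard use of the fourth moment.

\begin{proposition}\label{prop:mart}
Let $N_0=0,N_1,\dots,N_n$ be a martingale whose increments have absolute value at
most $4$ and conditional variance in $[\kappa\delta,20\delta]$, where $\kappa>0$
and $\delta n\ge1$. Then $\E|N_n|\ge c_0\sqrt{\delta n}$, where $c_0>0$ depends
only on $\kappa$.
\end{proposition}
\begin{proof}
We have $\kappa\delta k\le\E N_k^2\le20\delta k$. Expanding the fourth power gives
\[
\E N_k^4-\E N_{k-1}^4\le20\delta\,\E\bigl(6N_{k-1}^2+16|N_{k-1}|+16\bigr)
=O(\delta^2n).
\]
Thus $\E N_n^4=O((\delta n)^2)$. By H\"older's inequality,
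$\E|N_n|\ge(\E N_n^2)^{3/2}/(\E N_n^4)^{1/2}$. \qed
\end{proof}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $B$ be a reduced load set. As $T\to\infty$,
\[
V_T(B)=\begin{cases}
\Theta(\ln T)&\text{if } z(B)\le1,\\
\Theta(T^{1/5})&\text{if } 2\le z(B)\le K-1,\\
\Theta(T^{1/3})&\text{if } z(B)=K,
\end{cases}
\]
with constants depending on $B$.
\end{theorem}

\begin{theorem}\label{thm:trade}
Fix $K\ge2$ and $\eps\in(0,1)$. For a player with horizon $T$, let $R_0\ge1$ bound
the expected regret on all sequences in $[0,1]^K$, and let $R_1\ge1$ bound it on
all sequences in $[\eps,1]^K$. Then
\[
R_0^2R_1=\Omega(T).
\]
For each fixed $a\in[1/3,1/2)$, some player achieves $R_0=O(T^a)$ and
$R_1=O(T^{1-2a})$. Some player achieves $R_0=O(\sqrt T)$ and $R_1=O(\ln T)$.
\end{theorem}

In this section we prove the lower bounds. Constants here may depend on $B$, but
not on $T$, on the player, or on the parameter $\delta$ below. By
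Proposition~\ref{prop:conv} we may assume that $B$ is convex and that the player
is deterministic.

We construct an environment in which the imbalance between the servers is a
random walk. The player can steer the walk, but pays a quadratic price in regret.
Steering it close to zero at the deadline costs $\ln T$. A load vector with two
zeros lets the environment almost stop the game at any time, and then the walk
must stay close to zero throughout.

\subsection{Choice of a segment}

The first lemma will ensure that no allocation avoids the noise.

\begin{lemma}\label{lem:segment}
Let $B$ be convex and reduced, and let $Z\subseteq[K]$ with $|Z|\ge2$. There are
a vector $\vb$ with positive coordinates and a vector $\vd$ such that
$\vb\pm\vd\in B$ and
\[
\bar r=\frac{\sum_{k\in Z}d_k/b_k^2}{\sum_{k\in Z}1/b_k}
\]
differs from $0$ and from $d_i/b_i$ for every $i\in Z$.
\end{lemma}
\begin{proof}
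No coordinate vanishes on $B$, so $B$ contains a positive vector $\vb^0$. Since
$B$ is reduced, it contains a vector $\vb^0+\vd^0$ such that the restriction of
$\vd^0$ to $Z$ is not a multiple of that of $\vb^0$. For $s\in(0,1)$ put
$\vb(s)=\vb^0+s\vd^0$, which is positive, and $F(s)=\sum_{k\in Z}1/b_k(s)$. For the
pair $(\vb(s),\vd^0)$ we have
\[
(\ln F)'=-\bar r,\qquad(\ln(b_iF))'=d^0_i/b_i-\bar r .
\]
The function $F$ is strictly convex. For $i\in Z$, use the strictly increasing
parameter $\tau=s/b_i(s)$. Then
\[
b_k(s)/b_i(s)=b_k^0/b_i^0+\tau\,(d_k^0-d_i^0b_k^0/b_i^0),
\]
and the slope is nonzero for some $k\in Z$. So $b_iF$ is strictly convex in
$\tau$. Thus $F$ and all the $b_iF$ are nonconstant rational functions of $s$.
Choose $s$ outside the finitely many zeros of their derivatives, set
$\vb=\vb(s)$, and let $\vd$ be a small positive multiple of $\vd^0$. \qed
\end{proof}

\subsection{Reduction to a controlled random walk}

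We use two regimes. In both, $\vb$ and $\vd$ come from Lemma~\ref{lem:segment}.
\begin{itemize}
\item \emph{Dense regime:} $Z=[K]$, $\delta=1$ and $\vv=\vb$.
\item \emph{Sparse regime:} $\vv\in B$ is a fixed vector with at least two zeros,
$Z=\{i:v_i=0\}$, and $0<\delta\le\delta_0$ for a small constant
$\delta_0\le1/2$.
\end{itemize}
Define
\begin{gather*}
\vp=(1-\delta)\vv+\delta\vb,\qquad c=C^*(\vp),\qquad\beta_i=c/p_i,\\
e_i=\beta_id_i,\qquad\bar e=\sum_i\beta_ie_i,\qquad\omega_i=e_i-\bar e .
\end{gather*}
Then $\sum_i\beta_i=1$, $\sum_i\beta_i\omega_i=0$ and $c\le\min_ip_i\le\delta$.
Since $|d_i|\le1/2$, we have $|\bar e|\le1/2$ and $|\omega_i|\le1$. Moreover,
there is a constant $\omega_*>0$ with
\begin{equation}\label{eq:omega}
\omega_i^2\ge\omega_*\qquad\text{for all } i\in[K].
\end{equation}
In the dense regime this holds because $\omega_i=c(d_i/b_i-\bar r)$. In the sparse
regime put $c_Z=1/\sum_{k\in Z}b_k^{-1}$. As $\delta\to0$, $\beta_i$ tends to
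$c_Z/b_i$ on $Z$ and to $0$ off $Z$. So $\omega_i$ tends to
$c_Z(d_i/b_i-\bar r)\ne0$ on $Z$ and to $-c_Z\bar r\ne0$ off $Z$, and
\eqref{eq:omega} holds for small $\delta_0$.

The environment acts as follows. In round $t$ it computes
\[
u_t=\sum_i\omega_i\alpha_{t,i}=\sum_ie_i(\alpha_{t,i}-\beta_i)\in[-1,1].
\]
It plays $\vv$ with probability $1-\delta$, and $\vb\pm\vd$ with probability
$\delta(2\pm u_t)/4$. The player is deterministic, so its worst-case guarantee
holds on every outcome. Writing $\E_{t-1}$ for expectation given the first $t-1$
rounds, we have
\begin{equation}\label{eq:mean}
\E_{t-1}\vl_t=\vp+\tfrac12\delta u_t\vd .
\end{equation}
Let $q_t=\E|u_t|$ and
\[
D_t=\norm{\vX_t}_\infty-\sum_i\beta_i^2L_{t,i}.
\]
By \eqref{eq:C}, $D_t\le\Reg(t)$.

\begin{lemma}\label{lem:walk}
There are constants $c_1>0$ and $C_1\ge1$ such that the following hold.
\begin{enumerate}
\item[(a)] $\delta\sum_{t=1}^Tq_t^2\le2\,\E\,\Reg(T)$.
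\item[(b)] If $R\ge1$, $D_t\le R$ on every outcome, and $n$ is an integer with
$C_1R^2/\delta\le n\le t$, then
\[
\frac1n\sum_{s=t-n+1}^tq_s\ge\frac{c_1}{\sqrt{\delta n}} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put
\[
G_t=\sum_i(\beta_iX_{t,i}-\beta_i^2L_{t,i}),\qquad
U_t=\sum_i\beta_i\omega_iX_{t,i},\qquad Y_t=U_t-\bar eG_t .
\]
From $\sum_i\beta_i\omega_i=0$ and $|\omega_i|\le1$ we get
\begin{equation}\label{eq:GU}
D_t=G_t+\sum_i\beta_i(\norm{\vX_t}_\infty-X_{t,i})\ge G_t+|U_t| .
\end{equation}
The increment of $G$ is $\sum_i\beta_i(\alpha_{t,i}-\beta_i)l_{t,i}$. By
\eqref{eq:mean} and $\beta_ip_i=c$, its conditional mean is $\delta u_t^2/2$.
Hence $\E G_t\ge0$ for all $t$, and
$\frac\delta2\sum_tq_t^2\le\E G_T\le\E\,\Reg(T)$. This is (a).

Assume the hypothesis of (b). By \eqref{eq:GU} and $\E G_t\ge0$, we have
$\E|U_t|\le R$ and $\E|G_t|=2\E(G_t)_+-\E G_t\le2R$. Therefore $\E|Y_t|\le2R$.

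The increment $Y_s-Y_{s-1}$ equals $\ell_s(\vl_s)$, where $\ell_s$ is the linear
form
\[
\ell_s(\vl)=\sum_i\beta_ik_il_i,\qquad
k_i=\omega_i\alpha_{s,i}-\bar e(\alpha_{s,i}-\beta_i),\qquad\sum_i|k_i|\le2 .
\]
This form is determined by the first $s-1$ rounds, and
\[
\ell_s(\vp)=cu_s,\qquad
\ell_s(\vd)=\sum_ie_i\omega_i\alpha_{s,i}-\bar eu_s
=\sum_i\omega_i^2\alpha_{s,i}\in[\omega_*,1].
\]
So \eqref{eq:mean} gives $|\E_{s-1}\ell_s(\vl_s)|\le2\delta|u_s|$. The two values
$\ell_s(\vb\pm\vd)$ differ by at least $2\omega_*$, and each has probability at
least $\delta/4$. So the conditional variance is at least $\omega_*^2\delta/2$.
We also have $|\ell_s(\vl_s)|\le2$. In the sparse regime
$\beta_iv_i\le2c\le2\delta$, so $|\ell_s(\vv)|\le4\delta$. In both regimes the
conditional variance is therefore at most $20\delta$.

Let $N=\sum_{s=t-n+1}^t(\ell_s(\vl_s)-\E_{s-1}\ell_s(\vl_s))$. Jensen's inequality
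gives $\E|Y_{t-n}|\le\E|Y_{t-n}+N|$. By Proposition~\ref{prop:mart} and the
triangle inequality,
\[
c_0\sqrt{\delta n}\le\E|N|\le2\,\E|Y_{t-n}+N|
\le4R+4\delta\sum_{s=t-n+1}^tq_s .
\]
This proves (b) with $C_1=\max\{1,64/c_0^2\}$ and $c_1=c_0/8$. \qed
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $R_0,R_1\ge1$. Suppose that $D_t\le R_0$ for all $t\le T$ on every outcome,
and that $\E\,\Reg(T)\le R_1$. Then $R_0^2R_1\ge c_2\delta T$ for a constant
$c_2>0$.
\end{lemma}
\begin{proof}
Let $n=\lceil C_1R_0^2/\delta\rceil\le2C_1R_0^2/\delta$. If $n>T$, the claim is
immediate. Otherwise there are at least $T/(2n)$ disjoint blocks of $n$
consecutive rounds. By Lemma~\ref{lem:walk}(b) and Cauchy--Schwarz, each block
contributes at least $c_1^2$ to $\delta\sum_tq_t^2$. Lemma~\ref{lem:walk}(a) now
gives $2R_1\ge c_1^2T/(2n)$. \qed
\end{proof}

\subsection{Deriving the lower bounds}

\begin{proof}[of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:trade}]
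Let $R\ge1$ bound the regret on all sequences in $B$.

\emph{Every reduced set.} Use the dense regime. Since $D_T\le R$,
Lemma~\ref{lem:walk}(b) applies at $t=T$. Apply Proposition~\ref{prop:hardy} to
$q_T,q_{T-1},\dots,q_1$, and then Lemma~\ref{lem:walk}(a), to obtain
\[
c_1^2\ln\frac{T}{\lceil C_1R^2\rceil}
\le\sum_{C_1R^2\le n\le T}\frac{c_1^2}{n}\le4\sum_tq_t^2\le8R .
\]
Hence $R=\Omega(\ln T)$.

\emph{Sets with $z(B)\ge2$.} Use the sparse regime. Take any outcome of the first
$t$ rounds and complete it with $T-t$ copies of $\vv$. The player's makespan does
not decrease, so \eqref{eq:C} gives
\[
R\ge D_t-T\sum_i\beta_i^2v_i\ge D_t-C_2\delta^2T,\qquad
C_2=\sum_{i\notin Z}\frac4{v_i}.
\]
Here we used $\beta_i\le2\delta/v_i$ for $i\notin Z$. Lemma~\ref{lem:blocks}
yields
\[
(R+C_2\delta^2T)^3\ge c_2\delta T .
\]
Take $\delta=\tau T^{-2/5}$, which is at most $\delta_0$ for large $T$. Then
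$R\ge((c_2\tau)^{1/3}-C_2\tau^2)T^{1/5}$, and the coefficient is positive for a
small constant $\tau>0$.

\emph{Sets with $z(B)=K$.} Use the dense regime. Completing a prefix with zero
vectors shows that $D_t\le R$ for all $t$. Lemma~\ref{lem:blocks} gives
$R^3\ge c_2T$.

\emph{The trade-off.} Use the dense regime for the set $[\eps,1]^K$, so that
$\E\,\Reg(T)\le R_1$. Completing a prefix with zero vectors shows that
$D_t\le R_0$ for all $t$. Lemma~\ref{lem:blocks} gives $R_0^2R_1\ge c_2T$. \qed
\end{proof}

\begin{remark}
The known horizon is necessary for the first two rates of
Theorem~\ref{thm:main}. On any reduced $B$, a guarantee $\Reg(t)\le R$ for all
$t\le T$ implies $D_t\le R$ in the dense regime. Lemma~\ref{lem:blocks} then gives
$R=\Omega(T^{1/3})$.
\end{remark}

\section{Algorithmic details for the upper bounds}\label{sec:alg}

In this section $K\ge2$, and $O(\cdot)$ hides only absolute constants. By
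\eqref{eq:C},
\[
\Reg(t)=\max_{\bm w,\vg\in\Delta(K)}\sum_i(w_iX_{t,i}-\gamma_i^2L_{t,i}).
\]
As in~\cite{lht,kwon}, we maintain weights for $\vX_t$ and $\vL_t$ by a
regularized-leader rule and derive the allocation from them. In~\cite{lht} the two
weight vectors come from independent learners. Here a regularizer couples them
through the ratios $\rho_i=w_i/\gamma_i$. When $\bm w\ne\vg$, the player can
satisfy Blackwell's condition with some slack, and this slack pays for most of the
second-order error.

\subsection{The potential}

Fix $\lambda=2160$. For a parameter $W\ge1$, called the \emph{window}, and for
$\rho\ge0$ and $s\in\Real$, let
\begin{align*}
f_W(\rho)&=\lambda\bigl(\rho\ln\rho-\rho+1+W|\rho-1|-\ln(1+W|\rho-1|)\bigr),\\
\psi_W(s)&=\max_{\rho\ge0}\,(\rho s-f_W(\rho)),\qquad
g(\rho)=\frac{(\rho-1)^2}{\max\{1,\rho\}} .
\end{align*}
We omit $W$ when it is fixed. We have $f\ge0$, $f(1)=f'(1)=0$, and
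\begin{equation}\label{eq:f}
f''(\rho)=\frac\lambda\rho+\frac\lambda{(|\rho-1|+1/W)^2},\qquad
0\le\frac{\partial f_W(\rho)}{\partial W}\le\lambda|\rho-1| .
\end{equation}
The map $f'$ is an increasing bijection from $(0,\infty)$ to $\Real$. So $\psi$ is
increasing, convex and twice continuously differentiable, with $\psi'=(f')^{-1}$,
$\psi''=1/f''(\psi')$ and $\psi(0)=0$.

\begin{lemma}\label{lem:psi}
Let $\rho=\psi'(s)$ and $|x|\le1$.
\begin{enumerate}
\item[(a)] $-2\lambda W\le\psi(s)\le2\lambda(W+\rho)$. If $\rho\ge1$, then
$\psi(s)\ge\lambda(\rho-1)$.
\item[(b)] $|\psi(s+x)-\psi(s)|\le2\rho|x|$, and
\[
\psi(s+x)-\psi(s)\le\rho x+\frac8\lambda
\Bigl(g(\rho)+\frac{1_{\{\rho\le2\}}}{W^2}\Bigr)x^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\psi(s)\ge-f(0)\ge-2\lambda W$, and $\psi(s)\le0$ if $\rho\le1$. If
$\rho\ge1$, then
\[
\psi(s)=\int_1^\rho rf''(r)\,dr
=\lambda(\rho-1)+\lambda\int_0^{\rho-1}\frac{1+r}{(r+1/W)^2}\,dr .
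\]
The last integral is nonnegative and at most $W+\ln(W\rho)\le2W+\rho$.

(b) By \eqref{eq:f}, $\psi''\le\psi'/\lambda$. Hence $\psi'\le2\rho$ on
$I=[s-1,s+1]$, which gives the first claim. If $\rho>2$, then $\rho\le4g(\rho)$,
so $\psi''\le8g(\rho)/\lambda$ on $I$. If $\rho\le2$, put $k=|\psi'-1|+1/W$. Then
$\psi''\le k^2/\lambda$, so $1/k$ is $(1/\lambda)$-Lipschitz. Since $k(s)\le2$, it
follows that $k\le2k(s)$ on $I$. Thus
$\psi''\le4k(s)^2/\lambda\le(16g(\rho)+8/W^2)/\lambda$ on $I$. Taylor's theorem
completes the proof. \qed
\end{proof}

For $\vX\in\Real^K$ and $\vM\ge\one$ define
\begin{equation}\label{eq:Phi}
\Phi_W(\vX,\vM)=\max\sum_i
\bigl(\gamma_i\rho_iX_i-\gamma_i^2M_i-\gamma_if_W(\rho_i)\bigr),
\end{equation}
where the maximum is over $\vg\in\Delta(K)$ and $\vr\ge\bm0$ with
$\sum_i\gamma_i\rho_i=1$. For fixed $\vg$, the maximization over $\vr$ is an
optimized certainty equivalent in the sense of Ben-Tal and Teboulle~\cite{bt}.
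The dual of \eqref{eq:Phi} is the minimization of the following convex,
differentiable function of two scalars:
\[
\Psi(\mu,m)=\mu-2m+\sum_i\frac{\bigl(m+\psi(X_i-\mu)/2\bigr)_+^2}{M_i}.
\]

\begin{lemma}\label{lem:dual}
The function $\Psi$ has a minimizer $(\mu,m)$, and $\Phi_W(\vX,\vM)=\min\Psi$. The
maximum in \eqref{eq:Phi} is attained at
\begin{equation}\label{eq:opt}
\gamma_i=\frac{\bigl(m+\psi(X_i-\mu)/2\bigr)_+}{M_i},\qquad
\rho_i=\psi'(X_i-\mu).
\end{equation}
\end{lemma}
\begin{proof}
For feasible $(\vg,\vr)$ and any $(\mu,m)$, the objective of \eqref{eq:Phi} equals
\[
\mu-2m+\sum_i\Bigl(\gamma_i\bigl(2m+\rho_i(X_i-\mu)-f(\rho_i)\bigr)
-\gamma_i^2M_i\Bigr).
\]
This is at most $\Psi(\mu,m)$, with equality under \eqref{eq:opt}. Next,
$\Psi(\mu,m)\ge\mu+\psi(X_1-\mu)-M_1$. This tends to infinity with $|\mu|$,
because $\psi(s)\ge\max\{-f(0),2s-f(2)\}$. For bounded $\mu$, $\Psi$ tends to
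infinity with $|m|$. So a minimizer exists. Its stationarity conditions say that
\eqref{eq:opt} satisfies $\sum_i\gamma_i=1$ and $\sum_i\gamma_i\rho_i=1$. \qed
\end{proof}

From now on $\mu,m,\vg,\vr$ are as in Lemma~\ref{lem:dual}, and
\[
H=C^*(\vM),\qquad Q=\sum_i\gamma_i^2M_i,\qquad\chi=\sum_i\gamma_ig(\rho_i).
\]
The next lemma compares $\gamma_i$ with the optimal fixed allocation $H/M_i$.

\begin{lemma}\label{lem:gamma}
The following hold.
\begin{enumerate}
\item[(a)] $H\le Q\le m+2\lambda W\le H+3\lambda W$.
\item[(b)] $H-3\lambda W\le\gamma_iM_i\le H+2\lambda W+\lambda\rho_i$ for every
$i$.
\item[(c)] $Q-H=O\bigl(1+W^2/(H+W)\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $y_i=\gamma_iM_i$. By Lemma~\ref{lem:psi}(a),
\begin{equation}\label{eq:y}
m-\lambda W\le y_i\le(m+\lambda W+\lambda\rho_i)_+ .
\end{equation}
Since $\sum_iy_i/M_i=1=\sum_iH/M_i$, some $y_i$ is at most $H$. Hence
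$m\le H+\lambda W$. By \eqref{eq:C} and Lemma~\ref{lem:psi}(a),
\[
H\le Q=m+\tfrac12\sum_i\gamma_i\psi(X_i-\mu)\le m+\lambda(W+1).
\]
This proves (a), and (b) follows from (a) and \eqref{eq:y}.

If $H\le6\lambda W$, then (c) follows from (a). Otherwise $y_i\ge H/2$ for all
$i$, and expanding the square gives
\[
Q-H=\sum_i\gamma_i\frac{(y_i-H)^2}{y_i}.
\]
If $|y_i-H|\le4\lambda W$, the fraction is at most $32\lambda^2W^2/H$. If not, (b)
gives $0<y_i-H\le2\lambda\rho_i$, and the fraction is at most $2\lambda\rho_i$.
Thus $Q-H\le32\lambda^2W^2/H+2\lambda$. \qed
\end{proof}

\subsection{Computing the allocation}

The player uses
\begin{equation}\label{eq:alpha}
\alpha_i=\frac{\gamma_i\,(2-\rho_i+g(\rho_i))}{1+\chi}.
\end{equation}
For $\rho\ge1$ the factor $2-\rho+g(\rho)$ equals $1/\rho$. For $\rho\le1$ it lies
in $[1,3]$, and its product with $\rho$ is $1+(\rho-1)^3\le1$. The numerators in
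\eqref{eq:alpha} sum to $1+\chi$. Therefore $\va\in\Delta(K)$, and
\begin{equation}\label{eq:alphaprop}
\chi\le2,\qquad\alpha_i\le3\gamma_i,\qquad
\rho_i\alpha_i\le\frac{\gamma_i}{1+\chi}.
\end{equation}
Let $M_{(2)}$ be the second smallest coordinate of $\vM$, counted with
multiplicity. For $\vl\in[0,1]^K$ put
\[
h=\sum_i\gamma_i^2l_i,\qquad\Lambda=\sum_i\frac{l_i}{M_i}.
\]
Note that $h\le1$ and $h\le Q\Lambda$.

\begin{lemma}\label{lem:step}
For every $\vl\in[0,1]^K$,
\begin{multline*}
\Phi_W(\vX+\va\odot\vl,\vM+\vl)-\Phi_W(\vX,\vM)\\
\le-\frac{\chi h}6+O\Bigl(K\Lambda+
\min\Bigl\{1,\frac{K(H+W)}{M_{(2)}}\Bigr\}\frac h{W^2}\Bigr).
\end{multline*}
\end{lemma}
\begin{proof}
Put $x_i=\alpha_il_i$, and let $j$ minimize $M_j$. Set $\sigma=x_j$ if $m\ge0$ and
$\sigma=0$ otherwise. Then $|x_i-\sigma|\le1$. By \eqref{eq:alphaprop}, both
$\sigma^2$ and $(x_i-\sigma)^2$ are at most $9h$. Let
\[
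\nu_i=\psi(X_i-\mu+x_i-\sigma)-\psi(X_i-\mu).
\]
We bound the new potential by its dual function at $(\mu+\sigma,m)$. The increase
of the potential is then at most
\begin{multline}\label{eq:inc}
\sigma+\sum_i\Bigl(\frac{(\gamma_iM_i+\nu_i/2)^2}{M_i+l_i}-\gamma_i^2M_i\Bigr)\\
=\Bigl(\sigma+\sum_i\gamma_i\nu_i-h\Bigr)
+\sum_i\frac{(\nu_i/2-\gamma_il_i)^2}{M_i+l_i}.
\end{multline}

Let $\eta$ be the sum of $\gamma_i$ over the indices with $\rho_i\le2$ and
$x_i\ne\sigma$. By Lemma~\ref{lem:psi}(b), $\sum_i\gamma_i\rho_i=1$ and
\eqref{eq:alphaprop}, the first term on the right of \eqref{eq:inc} is at most
\[
\frac h{1+\chi}-h+\frac{72h}\lambda\Bigl(\chi+\frac\eta{W^2}\Bigr)
\le-\frac{\chi h}3+\frac{72\chi h}\lambda+\frac{\eta h}{W^2}.
\]
Always $\eta\le1$. If $m\ge0$, the index $j$ does not contribute to $\eta$, so
Lemma~\ref{lem:gamma}(b) gives $\eta=O(K(H+W)/M_{(2)})$. If $m<0$, then
$Q\le2\lambda W$ by Lemma~\ref{lem:gamma}(a), so $\eta h/W^2=O(\Lambda)$.

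For the second term, Lemma~\ref{lem:psi}(b) and \eqref{eq:alphaprop} give
$|\nu_i|/2\le\gamma_il_i+\rho_i\sigma$. So this term is at most
$8\Lambda+\sum_i2\rho_i^2\sigma^2/M_i$. The last sum vanishes if $m<0$, so assume
$m\ge0$. An index with $\rho_i\le2$ contributes at most $8l_j/M_j\le8\Lambda$. For
$\rho_i>2$, \eqref{eq:opt} and Lemma~\ref{lem:psi}(a) give
$\gamma_iM_i\ge\lambda\rho_i/4$. Together with $\rho_i\le4g(\rho_i)$ this yields
\[
\frac{2\rho_i^2\sigma^2}{M_i}\le\frac{288}\lambda\,\gamma_ig(\rho_i)\,h .
\]
The total coefficient of $\chi h$ is at most $-1/3+360/\lambda=-1/6$. \qed
\end{proof}

\subsection{The algorithm and a general regret bound}

Let $n_t=\min\{t,T+1-t\}$. Then $\sum_t1/n_t=O(\ln T)$ and $|n_t-n_{t-1}|\le1$.
Both $n_t/n_{t-1}$ and its reciprocal are at most $1+2/n_t$.
Algorithm~\ref{alg:main} replaces $\vL_{t-1}$ by a discounted sum $\vM_t$, whose
memory shrinks as the deadline approaches. A subscript $t$ on $H,Q,\chi,h,\Lambda$
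refers to round $t$.

\begin{algorithm}
\caption{Load balancing with a coupled regularizer}\label{alg:main}
\begin{algorithmic}
\REQUIRE The horizon $T$, an exponent $a\in[0,1/2]$, and $\theta\in\{0,1\}$.
\STATE Set $\vX_0=\bm0$ and $\vM_1=\one$.
\FOR{$t=1,\dots,T$}
\STATE 1. If $t\ge2$, set
$\vM_t=\bigl(n_t(\vM_{t-1}+\vl_{t-1})+2\cdot\one\bigr)/(n_t+2)$.
\STATE 2. Set $H_t=C^*(\vM_t)$ and $W_t=n_t^a+\theta\,n_t^{(a-1)/2}H_t$.
\STATE 3. Minimize $\Psi$ for $(\vX_{t-1},\vM_t,W_t)$ and compute $\vg,\vr$ by
\eqref{eq:opt}.
\STATE 4. Play the allocation $\va_t$ given by \eqref{eq:alpha}.
\STATE 5. Observe $\vl_t$ and set $\vX_t=\vX_{t-1}+\va_t\odot\vl_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:memory}
Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(a)] $1\le M_{t,i}\le n_t+1$. For $t\ge2$,
\[
\vM_{t-1}+\vl_{t-1}\le(1+2/n_t)\vM_t,\qquad W_{t-1}\le(1+8/n_t)W_t .
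\]
\item[(b)] $\sum_t\Lambda_t=O(K\ln T)$ and
$\sum_{t\ge2}2H_t/n_t\le C^*(\vL_T)+O(\ln T)$.
\item[(c)] Let $I\subseteq[K]$ and $\eps\in(0,1]$. If
$\sum_{i\in I}l_{t,i}\ge\eps$ for all $t$, then
$\sum_{i\in I}M_{t,i}\ge\eps n_t/3$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bounds on $M_{t,i}$ and part (c) follow by induction, since for $n=n_t$,
\[
\frac{n(n+3)+2}{n+2}=n+1,\qquad
\frac{n(\eps(n-1)/3+\eps)}{n+2}=\frac{\eps n}3 .
\]
Step 1 can be written as
\begin{equation}\label{eq:mem}
\vM_{t-1}+\vl_{t-1}=\vM_t+\frac2{n_t}(\vM_t-\one).
\end{equation}
This gives the vector inequality in (a), and hence $H_{t-1}\le(1+2/n_t)H_t$. So
$W_{t-1}\le(1+2/n_t)^2W_t\le(1+8/n_t)W_t$.

For $t<T$,
\[
\frac{l_{t,i}}{M_{t,i}}\le2\ln\frac{M_{t,i}+l_{t,i}}{M_{t,i}}
\le2\ln\frac{M_{t+1,i}}{M_{t,i}}+\frac4{n_{t+1}} .
\]
Summing, and using $\Lambda_T\le K$, proves the first claim of (b). Summing
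\eqref{eq:mem} gives $\sum_{t\ge2}(2/n_t)\vM_t\le\vL_T+O(\ln T)\one$. The second
claim follows from the properties of $C^*$ listed after \eqref{eq:C}. \qed
\end{proof}

\begin{proposition}\label{prop:master}
On every sequence in $[0,1]^K$, Algorithm~\ref{alg:main} satisfies
\[
\Reg(T)\le O\Bigl(K^2\ln T+\sum_{t=1}^T(E_{t,1}+E_{t,2}+E_{t,3})\Bigr),
\]
where, with all quantities taken in round $t$ and with $1/0=\infty$,
\begin{gather*}
E_{t,1}=\frac{W^2}{n(H+W)},\qquad
E_{t,2}=\min\Bigl\{\frac Wn,\frac{W^2}{n^2h}\Bigr\},\\
E_{t,3}=\min\Bigl\{1,\frac{K(H+W)}{M_{(2)}}\Bigr\}\frac h{W^2}.
\end{gather*}
\end{proposition}
\begin{proof}
Let $P_t=\Phi_{W_t}(\vX_{t-1},\vM_t)$ and $P_t^+=\Phi_{W_t}(\vX_t,\vM_t+\vl_t)$.
Clearly $P_1\le0$. In \eqref{eq:Phi} we may take $\vr=\one$ and let $\vg$ be a
standard basis vector. Since $\vM_T+\vl_T\le3\cdot\one$, this shows that
$P_T^+\ge\norm{\vX_T}_\infty-3$.

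For $t\ge2$, substitute the maximizer $(\vg,\vr)$ of $P_t$ into the objective of
$P_{t-1}^+$. By \eqref{eq:f} and Lemma~\ref{lem:memory}(a),
\[
P_t-P_{t-1}^+\le\frac{2Q_t}{n_t}
+\frac{8\lambda W_t}{n_t}\sum_i\gamma_i|\rho_i-1| .
\]
The last sum is at most $\sqrt{2\chi_t}$, by Cauchy--Schwarz and
$\sum_i\gamma_i\max\{1,\rho_i\}\le2$. By Lemma~\ref{lem:gamma}(c),
\[
2Q_t/n_t\le2H_t/n_t+O(1/n_t+E_{t,1}).
\]
By Lemma~\ref{lem:step}, for every $t\ge1$,
\[
P_t^+-P_t\le-\chi_th_t/6+O(K\Lambda_t+E_{t,3}).
\]
Finally,
\[
\frac{8\lambda W_t}{n_t}\sqrt{2\chi_t}-\frac{\chi_th_t}6\le O(E_{t,2}),
\]
where one of the two bounds uses $\chi_t\le2$ and the other maximizes over
$\chi_t\ge0$. Sum over $t$ and apply Lemma~\ref{lem:memory}(b). \qed
\end{proof}

\subsection{Choosing the window}

\begin{theorem}\label{thm:upper}
Let $\eps\in(0,1]$ and $\vl_1,\dots,\vl_T\in[0,1]^K$. Algorithm~\ref{alg:main},
which does not use $\eps$, has the following guarantees.
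\begin{enumerate}
\item[(a)] Let $(a,\theta)=(0,1)$. If $l_{t,i}+l_{t,k}\ge\eps$ for all $t$ and
$i\ne k$, the regret is at most $O(K^2\eps^{-1}\ln T)$.
\item[(b)] Let $(a,\theta)=(1/5,1)$. If $\norm{\vl_t}_1\ge\eps$ for all $t$, the
regret is at most $O((K+\eps^{-1})T^{1/5}+K^2\ln T)$.
\item[(c)] Let $a\in[1/3,1/2]$ and $\theta=0$. The regret is always at most
$O(T^a+K^2\ln T)$. If all $\vl_t\in[\eps,1]^K$, it is at most
$O(\sum_{n=1}^Tn^{-2a}+K^2\eps^{-1}\ln T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We bound the terms in Proposition~\ref{prop:master}, omitting $t$ where possible.

\emph{The terms $E_1,E_2$ in (a) and (b).} In both cases
$\norm{\vl}_1\ge\eps$. We have $W^2\le2n^{2a}+2n^{a-1}H^2$, $W\ge n^a$ and
$H\le2n$. Hence $W^2/(H+W)\le6n^a$, and $E_1=O(n^{a-1})$. For $E_2$ there are three
cases.
\begin{itemize}
\item If $W\le2n^a$, then $E_2\le2n^{a-1}$.
\item If $H\le6\lambda W$, then $E_2\le W/n=O(E_1)$.
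\item Otherwise $W\le2n^{(a-1)/2}H$, and Lemma~\ref{lem:gamma}(b) gives
$\gamma_i\ge H/(4n)$ for all $i$. So $h\ge\eps H^2/(16n^2)$ and
$E_2\le16W^2/(\eps H^2)\le64n^{a-1}/\eps$.
\end{itemize}
Thus $\sum_t(E_{t,1}+E_{t,2})$ is $O(\eps^{-1}\ln T)$ in (a) and
$O(\eps^{-1}T^{1/5})$ in (b).

\emph{The term $E_3$ in (a).} Lemma~\ref{lem:memory}(c), applied to pairs, gives
$M_{(2)}\ge\eps n/6$. Also $h\le Q\Lambda=O((H+W)\Lambda)$ and $H\le\sqrt n\,W$.
Therefore
\[
E_3=O\Bigl(\frac{K(H+W)^2}{\eps nW^2}\Lambda\Bigr)=O(K\Lambda/\eps).
\]
Lemma~\ref{lem:memory}(b) completes the proof of (a).

\emph{The term $E_3$ in (b).} Multiply the upper bound of
Lemma~\ref{lem:gamma}(b) by $\gamma_i/M_i$. Using $\gamma_i\rho_i\le1$ and the
arithmetic--geometric mean inequality, we get
\[
\gamma_i^2\le\frac{(H+2\lambda W)^2}{M_i^2}+\frac{2\lambda}{M_i}.
\]
We also have $\gamma_i\le1$, $W\ge n^{1/5}$ and $H\le n^{2/5}W$. Hence
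\begin{align*}
E_3\le\frac h{W^2}
&=O\Bigl(\Lambda+\sum_il_i\min\Bigl\{n^{-2/5},\frac{n^{4/5}}{M_i^2}\Bigr\}\Bigr)\\
&=O\Bigl(\Lambda+\sum_i\frac{n^{4/5}l_i}{(M_i+n^{3/5})^2}\Bigr).
\end{align*}
Fix $i$ and put
\[
J_t=\frac{n_t^{4/5}}{M_{t,i}+n_t^{3/5}}\le n_t^{1/5},\qquad
J_t^+=\frac{n_t^{4/5}}{M_{t,i}+l_{t,i}+n_t^{3/5}} .
\]
The $i$th summand in the last bound on $E_3$ is at most $2(J_t-J_t^+)$. By
Lemma~\ref{lem:memory}(a), $J_t\le(1+2/n_t)^2J_{t-1}^+$. So
$J_t-J_{t-1}^+\le4J_t/n_t\le4n_t^{-4/5}$, and
\[
\sum_t(J_t-J_t^+)\le J_1+4\sum_{t\ge2}n_t^{-4/5}=O(T^{1/5}).
\]
Summing over $i$ proves (b).

\emph{Part (c).} Here $W=n^a$. On all sequences, $E_1,E_2\le n^{a-1}$ and
$E_3\le n^{-2a}\le n^{a-1}$. On $[\eps,1]^K$ we have $h\ge\eps/K$, and
Lemma~\ref{lem:memory}(c) gives $H\ge\eps n/(3K)$. Then $E_1$ and $E_2$ are at
most $3Kn^{2a-2}/\eps\le3K/(\eps n)$. Summing over $t$ proves both claims. \qed
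\end{proof}

\begin{proof}[of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:trade}]
If $z(B)\le1$, the continuous function $\min_{i\ne k}(l_i+l_k)$ is positive on the
compact set $B$, so Theorem~\ref{thm:upper}(a) applies for some $\eps>0$. If
$z(B)<K$, the same holds for $\norm{\vl}_1$, and part (b) applies. Part (c) gives
the upper bounds of Theorem~\ref{thm:trade}, and with $a=1/3$ it covers
$z(B)=K$. \qed
\end{proof}

\section{Conclusion}

For every fixed compact load set and a known horizon, the minimax makespan regret
is zero or has order $\ln T$, $T^{1/5}$ or $T^{1/3}$. For reduced sets, the number
of loads that can vanish together decides which case occurs. The lower bounds
come from one random environment, and the upper bounds come from one
deterministic algorithm. For fixed $K$, the $\sqrt T$ rate of Liu et al.\ is
therefore never optimal on its own. It is nearly unavoidable on $[0,1]^K$ for a
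player that is optimal on $[\eps,1]^K$.

Two questions remain. We have not determined the optimal joint dependence on $K$,
$\eps$ and $T$. Also, Algorithm~\ref{alg:main} solves a two-variable convex
problem exactly in each round, and we have not analyzed its running time in
finite precision.

\end{document}
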